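\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Poi}{\mathrm{Poisson}}

\title{The Price of Dark Entries in Poisson Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a rank-$r$ matrix with entries in $[\beta,\alpha]$ can be recovered from Poisson counts of a random subset of its entries, in Hellinger loss and in polynomial time, when the floor $\beta$ is small or zero. Let $t$ be the number of degrees of freedom per effective observation. The known guarantees for efficient estimators give normalized risk $\min\{(\alpha/\beta)t,\,t^{1/2}\}$, while exhaustive search attains $t$ up to a logarithm. We give a convex estimator with risk $\min\{\sqrt{\alpha/\beta}\,t,\,t^{2/3}\}$, which improves on the square-root rate without any minimum signal-to-noise ratio. This rate is minimax optimal once the singular values beyond the $r$th are allowed to be at the noise level. For matrices of rank at most $r$, we show that a polynomial-time improvement of either exponent would solve a planted detection problem, and we prove that this problem defeats all polynomials of logarithmic degree. If it is hard for polynomial time, then the computational cost of dark entries is the ratio of the largest to the smallest signal-to-noise ratio, and $2/3$ is the best exponent without a floor.
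\end{abstract}

\section{Introduction}

Poisson matrix completion asks for a low-rank intensity matrix $M\in\mathbb{R}^{d_1\times d_2}$, given counts from about $m$ of its entries. It models photon-limited imaging, traffic measurements and word co-occurrences. In such data many intensities are close to zero, and an error on a dark entry matters much more than the same error on a bright one. The Hellinger distance and the Kullback--Leibler (KL) divergence take this into account, and the Frobenius norm does not.

Cao and Xie \cite{CX}, building on one-bit matrix completion \cite{DPBW}, analyzed maximum likelihood over a nuclear norm ball under the assumption $\beta\le M_{ij}\le\alpha$. A count of intensity $I$ has signal-to-noise ratio (SNR) $\sqrt I$, so the floor $\beta$ is a minimum SNR, and they identified this requirement as a feature peculiar to the Poisson model. Their KL bound is proportional to $\alpha/\beta$. Other likelihood analyses \cite{Lafond,ZLWZ} also need a floor. Spectral methods remove it for the Frobenius norm \cite{MD} and the $\ell_1$ norm \cite{JO,CKT}, and McRae and Davenport \cite{MD} call for bounds in statistical divergences. Write
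\begin{equation}\label{eq:t}
d=d_1+d_2,\qquad t=\frac{rd}{m\min\{\alpha,1\}} .
\end{equation}
The mean square error $\mathcal O(\alpha^2t)$ of \cite{MD} implies a squared Hellinger error of order $\alpha\min\{(\alpha/\beta)t,\,t^{1/2}\}$ per entry. To our knowledge this is the best guarantee available in polynomial time for general rank. Searching an exponentially large net, as in \cite{SH,SJHG}, attains order $\alpha t\log d$. Thus the floor is not needed statistically, and the question is what it buys an efficient algorithm.

In this paper we give a polynomial-time estimator with error of order $\alpha\psi$, where
\begin{equation}\label{eq:psi}
\psi=\min\left\{\sqrt{\alpha/\beta}\;t,\ t^{2/3}\right\}.
\end{equation}
It is the estimator of Cao and Xie with three changes: the nuclear norm ball is centered at a spectral estimate, its radius is reduced by a factor of order $\sqrt t$, and a little artificial background is added to the counts. We complement this with two lower bounds. (1) The rate $\alpha\psi$ is minimax optimal over a small nuclear norm neighborhood of the rank-$r$ matrices. (2) On the rank-$r$ matrices themselves, a polynomial-time improvement of either exponent in (\ref{eq:psi}) would detect a certain rank-one spike in a sparse random graph, and polynomials of degree $c\log d$ cannot detect that spike. All of these statements are proved unconditionally. The conclusion that no polynomial-time estimator does better is conditional on the hardness of the detection problem, which we have not reduced from a standard problem such as planted clique.

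Several ingredients come from earlier work. The upper bound uses the midpoint argument for likelihoods over convex classes \cite{vdG} and a spectral norm bound from \cite{MD}. The low-degree method is described in \cite{Hopkins,KWB}, and turning an estimator into a test on held-out data is a known device, used for block models in \cite{DHSS}. Our construction needs a dense graph with many large, nearly empty rectangles, and was suggested by the use of spheres for a related purpose in \cite{AMS}. Weighted low-rank approximation is NP-hard in the worst case \cite{GG}, but that fact gives no lower bound on an estimation rate.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:bounds} states the upper bound and the information-theoretic lower bound. Section~\ref{sec:alg} gives the estimator. Section~\ref{sec:hard} constructs the hard example and states the computational lower bound. The proofs are in the Appendix.

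We write $\|X\|$ and $\|X\|_*$ for the spectral and nuclear norms, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values, and $[X]_k$ for a best rank-$k$ approximation. The all-ones matrix is $\one$, the entrywise product is $\circ$, and $|x|$ is the Euclidean norm of a vector. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between lines. For nonnegative matrices,
\[
H^2(M,X)=\frac1{d_1d_2}\sum_{i,j}\big(\sqrt{M_{ij}}-\sqrt{X_{ij}}\big)^2,\qquad
D(M\|X)=\frac1{d_1d_2}\sum_{i,j}\Big(M_{ij}\log\frac{M_{ij}}{X_{ij}}-M_{ij}+X_{ij}\Big).
\]
The loss $H^2$ dominates the average Hellinger distance of \cite{CX}, and is equivalent to it when the entries are at most one.

\section{Formulation}\label{sec:model}

We use the sampling model of \cite{CX}. The indicators $\delta_{ij}$ of the observed set $\Omega$ are independent Bernoulli variables with parameter $p=m/(d_1d_2)$. We see $\Omega$ and independent counts
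\[
Y_{ij}\sim\Poi(M_{ij}),\qquad (i,j)\in\Omega .
\]
Let $Y_\Omega=(\delta_{ij}Y_{ij})$. Up to a constant, the log-likelihood is
\[
F_{\Omega,Y}(X)=\sum_{(i,j)\in\Omega}\big(Y_{ij}\log X_{ij}-X_{ij}\big).
\]
Fix an integer $r\ge1$ and numbers $0\le\beta<\alpha$. The value $\beta=0$ is allowed, and then $\psi=t^{2/3}$. Put $\rho=\alpha\sqrt{t\,rd_1d_2}$ and
\[
\mathcal M=\big\{M\in[\beta,\alpha]^{d_1\times d_2}:\operatorname{rank}(M)\le r\big\},\qquad
\mathcal M^+=\Big\{M\in[\beta,\alpha]^{d_1\times d_2}:\sum_{l>r}\sigma_l(M)\le\rho\Big\}.
\]
Our main interest is in $\mathcal M$. The larger class $\mathcal M^+$ permits a tail as large as $r$ singular values at the noise level. No incoherence or conditioning is assumed.

\section{Performance Bounds}\label{sec:bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose $t\le1$ and $r\ge t^{1/3}\log^3d$. Algorithm~\ref{alg:main} runs in polynomial time, and for every $M\in\mathcal M^+$ its output satisfies
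\[
\E H^2(M,\widehat M)\le C\alpha\psi,\qquad
\E D(M\|\widehat M)\le C\alpha\psi\log(e/t).
\]
\end{theorem}

The proof has two steps, which we outline for $\alpha\le1$. The spectral estimate is affected by the noise of the brightest entries, and it locates $M$ to within $r\sqrt{\alpha d/p}$ in nuclear norm. The score matrix is affected by the darkest entries, and its spectral norm is of order $\sqrt{pd/\beta}$. Over the small ball, the total error of maximum likelihood is at most the product of these two quantities, which is $rd\sqrt{\alpha/\beta}$. If $\beta$ is too small we raise it artificially. The resulting bias balances the error at the level $\alpha t^{2/3}$.

\begin{remark}
The condition on $r$ holds if $r\ge\log^3d$, or if $m\min\{\alpha,1\}\ge d\log^9d$. Since $r$ is only an upper bound on the rank, it can also be enforced by enlarging $r$.
\end{remark}

\begin{remark}
Without a floor, the number of effective observations needed for error $\alpha\eta$ drops from order $rd/\eta^{2}$ to order $rd/\eta^{3/2}$. With a floor, the loss relative to the parametric rate is the ratio $\sqrt{\alpha/\beta}$ of the two extreme SNRs, rather than its square.
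\end{remark}

On the class for which it is stated, the Hellinger bound cannot be improved by any method.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $2\beta\le\alpha\le1$, $t\le1/4$ and $r\psi/t\le\min\{d_1,d_2\}$. Then every estimator satisfies
\[
\sup_{M\in\mathcal M^+}\E H^2(M,\widehat M)\ge c\,\alpha\psi .
\]
\end{theorem}

The proof places a weak perturbation of rank about $r\psi/t$ on a dark background. This is not allowed in $\mathcal M$, where an unrestricted estimator does better. We record that benchmark, which follows from the method of \cite{SH,SJHG}.

\begin{proposition}\label{prop:net}
If $t\le1$, maximum likelihood over a suitable finite set satisfies $\sup_{M\in\mathcal M}\E H^2(M,\widehat M)\le C\alpha t\log d$.
\end{proposition}

Section~\ref{sec:hard} addresses the gap between Proposition~\ref{prop:net} and Theorem~\ref{thm:upper}.

\section{Algorithm}\label{sec:algorithm}

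If $\alpha>1$, we keep each counted event independently with probability $1/\alpha$, estimate $M/\alpha$, and multiply the result by $\alpha$. This leaves $t$ and $\psi$ unchanged and scales $\rho$ and both losses by $\alpha$. We may therefore assume $\alpha\le1$. Below, $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{Recentered maximum likelihood}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\beta_*=\max\{\beta,\alpha t^{2/3}\}$.
\STATE Compute the center $\widetilde M=[Y_\Omega/p]_{2r}+(\beta_*-\beta)\one$.
\STATE Add an independent $\Poi(\beta_*-\beta)$ variable to each observed count, and call the result $Y^*$.
\STATE Return a matrix $\widehat M$ maximizing $F_{\Omega,Y^*}$, to within an additive error of one, over
\[
\mathcal S=\big\{X\in[\beta_*,2\alpha]^{d_1\times d_2}:\|X-\widetilde M\|_*\le C_0\rho\big\}.
\]
\end{algorithmic}
\end{algorithm}

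The last step maximizes a concave function over a convex set. Outside an event of probability $2/d$, the set $\mathcal S$ contains $M+(\beta_*-\beta)\one$ with half of the radius to spare. Since also $\beta_*\ge\alpha/d$, the ellipsoid method then succeeds in polynomial time. If it does not succeed within that time, we return $\alpha\one$.

\section{A Hard Example}\label{sec:hard}

Fix $\eps\in(0,1/10]$, $\gamma\ge1$ and an integer $L\ge50+\gamma$. All limits in this section are as the even integer $N$ tends to infinity. Set
\begin{gather*}
s=\sqrt{1-\eps},\qquad\theta=\eps/6,\qquad\tau=\sqrt\eps\,\theta N,\qquad K=e^{\theta^2N/2},\qquad a=\eps^N,\\
w=\lceil a^{-8}\rceil,\qquad R=w^{15},\qquad n=w^L,\qquad b=\frac{RK^\gamma}{n},\qquad \mu^2=\frac{bK^{2-4\eps}}{a^2n}.
\end{gather*}
Thus $N$ is proportional to $\log n$, and $K$, $w$ and $R$ are small powers of $n$. We will use the following consequences:
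\begin{equation}\label{eq:sizes}
K^2\le1/a,\qquad n\mu^2/b\le w,\qquad \mu\le bw^{-7},\qquad n^2(K^2b)^3\to0 .
\end{equation}

\emph{The background.} Split the rows of an $n\times n$ matrix into $w$ equal groups, and likewise the columns. Give the groups independent standard Gaussian \emph{features} $x_1,\dots,x_w$ and $y_1,\dots,y_w$ in $\mathbb R^N$. An entry is \emph{dark} if the features of its row and column have inner product at least $\tau$. Let $\Lambda_{ij}=b$ on dark entries and $\Lambda_{ij}=K^2b$ on the others.

\emph{The spike.} Let $J$ be a uniformly random symmetric orthogonal $N\times N$ matrix with trace zero, independent of the features. The density of $\mathcal N(0,I+sJ)$ with respect to $\mathcal N(0,I)$ is
\[
f_J(x)=\eps^{-N/4}\exp\Big(\frac{s\,x^\top Jx-s^2|x|^2}{2\eps}\Big).
\]
Let $\phi_J(x)=af_J(x)$ if $N\le|x|^2\le N+\sqrt N$, and $\phi_J(x)=0$ otherwise. Since $f_J(x)\le\eps^{-N/4}e^{|x|^2/4}$, we have $\phi_J\le1$. Independently activate each row group $g$ with probability $\phi_J(x_g)$, and each column group $g$ with probability $\phi_{-J}(y_g)$. Let $u_i$ and $v_j$ be independent uniform signs on the active rows and columns, and zero elsewhere. The \emph{spike} is $S=\mu uv^\top$.

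\emph{The detection problem.} We observe the features and a binary matrix $B$ with conditionally independent entries, and must decide between
\begin{equation}\label{eq:test}
\mathbb Q:\ B_{ij}\sim\mathrm{Bernoulli}(\Lambda_{ij}),\qquad\qquad
\mathbb P:\ B_{ij}\sim\mathrm{Bernoulli}(\Lambda_{ij}+S_{ij}).
\end{equation}
Algorithms may be randomized and use real arithmetic.

The idea is as follows, ignoring factors $K^{\mathcal O(\eps)}$. Dark entries are common. But the active row features and the active column features lie near two orthogonal subspaces, so only a fraction $1/K$ of the support of $S$ is dark. The energy $\sum S_{ij}^2/\Lambda_{ij}$ is therefore about $n$ on the bright entries, just too little for a spectral method, and about $nK$ on the dark ones. To use the dark entries one must know which of them carry the spike, and this depends on the $\Theta(\log^2n)$ parameters of $J$.

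\begin{theorem}[Reduction]\label{thm:reduction}
Let $d_1=d_2=n$, $m=n^2/2$, $r=2R$, $\beta=3b$ and $\alpha=5K^2b$, so that $t=\frac85K^{-2-\gamma}$. If a polynomial-time estimator satisfies
\begin{equation}\label{eq:toogood}
\sup_{M\in\mathcal M}\E H^2(M,\widehat M)=\mathcal O\Big(\alpha t\,(\alpha/\beta)^{1/2-3\eps}\Big),
\end{equation}
then a polynomial-time test solves (\ref{eq:test}) with both error probabilities tending to zero.
\end{theorem}

The reduction hides the unknown spike among $R-1$ simulated ones. An estimator satisfying (\ref{eq:toogood}) must capture most of the $R$ spikes, so by symmetry it captures the unknown one, and this can be checked on the unobserved entries. The obstacle is that a Poisson count has a second moment that is quadratic in the spike, whereas anything generated from one bit is affine in it. We absorb the discrepancy into a further random matrix of low rank.

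\begin{theorem}[Low-degree hardness]\label{thm:lowdeg}
There is $c_1=c_1(\eps,L)>0$ with the following property. Let $\Phi$ be a polynomial of degree at most $c_1\log n$ in the entries of $B$, whose coefficients are arbitrary square-integrable functions of the features. Then, uniformly in $\Phi$,
\[
|\E_{\mathbb P}\Phi-\E_{\mathbb Q}\Phi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\Phi}.
\]
\end{theorem}

\begin{remark}
In Theorem~\ref{thm:reduction}, $\alpha/\beta$ is of order $t^{-2/(2+\gamma)}$. As $\gamma$ ranges over $[1,\infty)$, this covers every polynomial scaling of the first branch of (\ref{eq:psi}). At $\gamma=1$ the right side of (\ref{eq:toogood}) is $\mathcal O(\alpha t^{2/3+2\eps})$. Lowering $\beta$ only enlarges $\mathcal M$, so this case covers the second branch, including $\beta=0$. Hence, if (\ref{eq:test}) has no polynomial-time test for any $\eps$ and $\gamma$, both exponents in (\ref{eq:psi}) are optimal in polynomial time. The rank in this example is an arbitrarily small power of the dimension. We make no claim of optimality at bounded rank.
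\end{remark}

\begin{remark}
Low-degree bounds are evidence of hardness and not a proof of it. General forms of the low-degree conjecture have counterexamples built from decodable algebraic codes \cite{BHJK,Mao}. We see no such structure in (\ref{eq:test}).
\end{remark}

\begin{thebibliography}{99}
\bibitem{CX} Y. Cao and Y. Xie, ``Poisson matrix completion,'' arXiv:1501.06243, 2015.
\bibitem{DPBW} M. Davenport, Y. Plan, E. van den Berg and M. Wootters, ``1-bit matrix completion,'' \emph{Inf. Inference}, vol. 3, 2014.
\bibitem{Lafond} J. Lafond, ``Low rank matrix completion with exponential family noise,'' \emph{COLT}, 2015.
\bibitem{ZLWZ} Z. Zhu, X. Li, M. Wang and A. Zhang, ``Learning Markov models via low-rank optimization,'' arXiv:1907.00113.
\bibitem{MD} A. McRae and M. Davenport, ``Low-rank matrix completion and denoising under Poisson noise,'' \emph{Inf. Inference}, vol. 10, 2021, arXiv:1907.05325.
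\bibitem{JO} A. Jain and A. Orlitsky, ``Linear-sample learning of low-rank distributions,'' arXiv:2010.00064.
\bibitem{CKT} J. Chhor, O. Klopp and A. Tsybakov, ``Generalized multi-view model: Adaptive density estimation under low-rank constraints,'' arXiv:2404.17209.
\bibitem{SH} A. Soni and J. Haupt, ``Estimation error guarantees for Poisson denoising with sparse and structured dictionary models,'' \emph{ISIT}, 2014.
\bibitem{SJHG} A. Soni, S. Jain, J. Haupt and S. Gonella, ``Noisy matrix completion under sparse factor models,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{vdG} S. van de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge, 2000.
\bibitem{Hopkins} S. Hopkins, \emph{Statistical Inference and the Sum of Squares Method}. Ph.D. thesis, Cornell, 2018.
\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636.
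\bibitem{DHSS} J. Ding, Y. Hua, L. Slot and D. Steurer, ``Low degree conjecture implies sharp computational thresholds in stochastic block model,'' preprint, 2025.
\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' \emph{STOC}, 2012.
\bibitem{GG} N. Gillis and F. Glineur, ``Low-rank matrix approximation with weights or missing data is NP-hard,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 32, 2011.
\bibitem{BHJK} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari, ``The quasi-polynomial low-degree conjecture is false,'' preprint, 2025.
\bibitem{Mao} S. Mao, ``The polynomial-time low-degree conjecture is false,'' arXiv:2607.20318.
\bibitem{CS} B. Collins and P. \'Sniady, ``Integration with respect to the Haar measure on unitary, orthogonal and symplectic group,'' \emph{Comm. Math. Phys.}, vol. 264, 2006.
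\bibitem{AGZ} G. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}. Cambridge, 2010.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Tsy} A. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{CP} E. Cand\`es and Y. Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\end{thebibliography}

\appendices
\section{Proofs}

Lemmas~\ref{lem:MD} and~\ref{lem:score} are used for Theorem~\ref{thm:upper}. Lemmas~\ref{lem:geo} and~\ref{lem:tv} are used for Theorems~\ref{thm:reduction} and~\ref{thm:lowdeg}. The first lemma is a special case of the spectral norm bound established in the proof of Theorem~1 of \cite{MD}.

\begin{lemma}\label{lem:MD}
If $0\le M_{ij}\le\kappa\le1$ and $0<\eta<1/2$, then with probability at least $1-2\eta$,
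\[
\|Y_\Omega-pM\|\le C\big(\sqrt{p\kappa d}+\log^{3/2}(d/\eta)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:score}
Suppose $\kappa\le1$, $p\kappa d\ge\log^3d$ and $M_{ij}\ge\kappa$ for all $i,j$. Let $Y'$ be an independent copy of $Y$, and let $\zeta_{ij}$ be independent uniform signs. Then
\[
\E\Big\|\Big(\delta_{ij}\frac{Y_{ij}-Y'_{ij}}{M_{ij}}\Big)\Big\|\le C\sqrt{\frac{pd}{\kappa}},\qquad
\E\|(\delta_{ij}\zeta_{ij})\|\le C\sqrt{pd}.
\]
\end{lemma}

\begin{proof}
Let $P(\cdot)$ be the difference of two independent unit-rate Poisson processes. For $z\ge\kappa$ we have $\E[P(\kappa)/\kappa\mid P(z)]=P(z)/z$. By Jensen's inequality, the first expectation is therefore largest when $M=\kappa\one$. In that case it is at most $2\kappa^{-1}\E\|Y_\Omega-pM\|$, and we integrate the tail in Lemma~\ref{lem:MD}. For the second bound, take $M=\one$ and $\kappa=1$ in the first. Write $Y_{ij}-Y'_{ij}=\zeta_{ij}|Y_{ij}-Y'_{ij}|$ and apply Jensen's inequality to the absolute values.
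\end{proof}

\begin{lemma}\label{lem:geo}
In the setting of Section~\ref{sec:hard}, there is $c_0=c_0(\eps)\in(0,1)$ such that the following hold for all large $N$.

(a) For independent standard Gaussian $x,y$, the number $q=\E_{x,y}[\phi_J(x)\phi_{-J}(y)\mathbb I_{[\langle x,y\rangle\ge\tau]}]$ does not depend on $J$, and $q\ge a^2K^{-1-\eps}$.

(b) For all $x,y$ we have $\E_J[\phi_J(x)\phi_{-J}(y)]\le a^2K^{\eps}$. If $\langle x,y\rangle\ge\tau$, the bound improves to $a^2K^{-1+2\eps}$.

(c) Let $T$ be a bipartite graph with $k\le c_0N$ vertices, $e$ edges and maximum degree at most two. Attach independent standard Gaussian vectors $x_i$ to its left vertices and $y_j$ to its right vertices, and let $J'$ be an independent copy of $J$. Then
\[
\E\Big[\prod_i(f_Jf_{J'})(x_i)\prod_j(f_{-J}f_{-J'})(y_j)\prod_{ij\in T}\mathbb I_{[\langle x_i,y_j\rangle\ge\tau]}\Big]\le K^{\eps k/2-(2-3\eps)e}.
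\]
\end{lemma}

\begin{proof}
(a) Rotation invariance shows that $q$ does not depend on $J$. After a change of measure, $q/a^2$ is the probability that $|x|^2,|y|^2\in[N,N+\sqrt N]$ and $\langle x,y\rangle\ge\tau$, where now
\[
x=\sqrt{1+s}\,g_1+\sqrt{1-s}\,g_2,\qquad y=\sqrt{1-s}\,g_3+\sqrt{1+s}\,g_4 .
\]
Here the $g_l$ are independent standard Gaussians, with $g_1,g_3$ in the positive eigenspace of $J$ and $g_2,g_4$ in the negative one. Note that $\langle x,y\rangle=\sqrt\eps(\langle g_1,g_3\rangle+\langle g_2,g_4\rangle)$. With probability bounded away from zero, all four $|g_l|^2$ lie in $[N/2,(N+\sqrt N)/2]$. Independently of the norms, the angles of the pairs $(g_1,g_3)$ and $(g_2,g_4)$ both have cosine at least $\theta$ with probability $(1-\theta^2)^{N/2+o(N)}$. These two events imply the required one. The claim follows from $-\log(1-\theta^2)\le\theta^2(1+\theta^2)$ and $\theta^2<\eps$.

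(b) We may assume that $|x|^2,|y|^2\in[N,N+\sqrt N]$. Rescaling both vectors to length $\sqrt N$ changes $f_J(x)f_{-J}(y)$ by a factor $e^{o(N)}$ and $\langle x,y\rangle$ by $o(N)$, uniformly. After rescaling, $x+y$ and $x-y$ are orthogonal. The product of their lengths is $2Nh$, where $h=(1-\langle x,y\rangle^2/N^2)^{1/2}$. If $e_1,e_2$ are the corresponding unit vectors, then
\[
f_J(x)f_{-J}(y)=\eps^{-N/2}\exp\Big(\frac{sN}{\eps}\big(h\,e_1^\top Je_2-s\big)\Big).
\]
The law of $J$ is invariant under the orthogonal maps fixing $e_2$. So $e_1^\top Je_2$ is distributed as a variable in $[0,1]$ times an independent coordinate $\xi$ of a uniform point on the sphere $S^{N-2}$. The density of $\xi$ is proportional to $(1-\xi^2)^{(N-4)/2}$. As $\xi$ is symmetric, the expectation can only increase if we drop the factor in $[0,1]$, or if we increase $h$. Hence, whenever $h\le1-\eps\omega/s+o(1)$ for a fixed $\omega\in[0,1]$, Laplace's method gives
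\[
\frac1N\log\E_J[f_J(x)f_{-J}(y)]\le\sup_{|\xi|<1}\{\Psi(\xi)-\omega\xi\}+o(1),\qquad
\Psi(\xi)=\frac s\eps(\xi-s)+\frac12\log\frac{1-\xi^2}{\eps}.
\]
We have $\Psi(s)=\Psi'(s)=0$ and $\Psi''\le-1$, so the supremum is at most $-s\omega+\omega^2/2$. The choice $\omega=0$ gives the first bound. If $\langle x,y\rangle\ge\tau$, then $h\le1-\eps\theta^2/2+o(1)$ and we may take $\omega=s\theta^2/2$. This bounds the expectation by $K^{-s^2+\theta^2/4+o(1)}\le K^{-1+2\eps}$.

(c) Condition on $J,J'$, and let $z_1,\dots,z_N$ be the eigenvalues of the orthogonal matrix $JJ'$. Multiplying the standard Gaussian measure by $f_{\pm J}f_{\pm J'}$ gives $\Delta$ times the measure $\mathcal N(0,\Gamma_\pm)$, where
\[
\Delta=\det(I-s^2JJ')^{-1/2},\qquad \Gamma_\pm=\eps\big((1+s^2)I\mp s(J+J')\big)^{-1}.
\]
The matrices $\Gamma_+$ and $\Gamma_-$ commute. Their product is $\eps^2((1+s^4)I-s^2(JJ'+J'J))^{-1}$, with eigenvalues
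\[
\nu_l^2=\eps^2|1-s^2z_l|^{-2}\le1 .
\]
Put $\lambda=2\theta/\sqrt\eps$, so that $e^{\lambda\tau}=K^4$ and $4\lambda^2\le\eps/2$. Bound each indicator by $K^{-4}\exp(\lambda\langle x_i,y_j\rangle)$. The adjacency matrix $A$ of $T$ has symmetric spectrum, $\|A\|\le2$ and $\operatorname{tr}A^2=2e$. For independent $x_i\sim\mathcal N(0,\Gamma_+)$ and $y_j\sim\mathcal N(0,\Gamma_-)$ we therefore have
\[
\E\exp\Big(\lambda\sum_{ij\in T}\langle x_i,y_j\rangle\Big)
=\prod_l\det(I-\lambda^2\nu_l^2A^2)^{-1/4}
\le\exp\Big(\frac{e\lambda^2}{2(1-4\lambda^2)}\sum_l\nu_l^2\Big).
\]
Thus the conditional expectation in (c) is at most $K^{-4e}\exp(\sum_lG(z_l))$, where
\[
G(z)=-\frac k2\log|1-s^2z|+\frac{e\lambda^2\eps^2}{2(1-4\lambda^2)}|1-s^2z|^{-2}.
\]

Independent orthogonally invariant matrices are asymptotically free \cite{CS}. As $J$ and $J'$ have trace zero, $N^{-1}\E\operatorname{tr}(JJ')^l\to0$ for every fixed $l\ge1$. So the mean empirical law of the $z_l$ tends to the uniform law on the circle. Under that law, $\log|1-s^2z|$ has mean zero and $|1-s^2z|^{-2}$ has mean $1/(\eps(2-\eps))$. Since $e\le k$,
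\[
\E\sum_lG(z_l)\le\frac{2e\log K}{(1-\eps/2)^2}+k\,o(N)\le(2+3\eps)e\log K+k\,o(N).
\]
Finally, write $J'=QJQ^\top$ with $Q$ uniform on $SO(N)$. The function $G$ is $C_\eps k$-Lipschitz on the circle. By the Hoffman--Wielandt inequality, $\sum_lG(z_l)$ is then a $2C_\eps k\sqrt N$-Lipschitz function of $Q$ in the Frobenius metric. An $\ell$-Lipschitz function on $SO(N)$ is sub-Gaussian with variance proxy $C\ell^2/N$ \cite[Theorem 4.4.27]{AGZ}. The expectation in (c) is consequently at most
\[
K^{-(2-3\eps)e}\exp\big(k\,o(N)+C'_\eps k^2\big).
\]
The last factor is at most $K^{\eps k/2}$ if $c_0$ is small and $N$ is large.
\end{proof}

\begin{lemma}\label{lem:tv}
Let $A$ and $\Sigma$ be $n\times n$ matrices with $A_{ij}\ge2b$ and $0\le\Sigma_{ij}\le\sigma$. Let $k$ be a positive integer with $\sigma\sqrt k\le b$ and $n\sigma^2\le kb/2$. Given independent random sign matrices $E_1,\dots,E_k$, draw independent Poisson counts with mean matrix
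\[
A+k^{-1/2}\,\Sigma\circ(E_1+\dots+E_k).
\]
Consider the marginal law of the counts in two cases: (i) each $E_l$ has independent uniform entries; (ii) each $E_l$ is the outer product of two independent uniform sign vectors. These laws are within $(n\sigma^2/b)^2/k$ in total variation.
\end{lemma}

\begin{proof}
Change one $E_l$ at a time and condition on the others, which gives a background $A'$ with entries at least $b$. Let $\mathcal L_X$ be the likelihood ratio of $\Poi(A'+X)$ to $\Poi(A')$. Under the latter law,
\[
\E[\mathcal L_X\mathcal L_{X'}]=\exp\Big(\sum_{i,j}\frac{X_{ij}X'_{ij}}{A'_{ij}}\Big)=\sum_\nu\frac{X^\nu X'^\nu}{\nu!\,A'^\nu},
\]
where $\nu$ ranges over multi-indices. So the squared $L^2$ distance between the two mixture likelihood ratios is
\[
\sum_\nu\frac{(\E_{(i)}X^\nu-\E_{(ii)}X^\nu)^2}{\nu!\,A'^\nu},\qquad X=k^{-1/2}\Sigma\circ E_l .
\]
In case (i), $\E E_l^\nu$ is the indicator that all entries of $\nu$ are even. In case (ii), it is the indicator that all row and column sums of $\nu$ are even. The two differ only when the second equals one and $|\nu|\ge4$. With $x=\sigma^2/(kb)$ and independent uniform signs $\zeta_i$, the squared distance is therefore at most
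\[
\sum_{|\nu|\ge4}\frac{x^{|\nu|}}{\nu!}\E_{(ii)}E_l^\nu
=\sum_{j\ge4}\frac{x^j}{j!}\Big(\E\Big(\sum_{i=1}^n\zeta_i\Big)^j\Big)^2
\le\sum_{j\ge4}(nx)^j\le2(nx)^4 .
\]
Here we used that the odd moments vanish and that the $j$th even moment is at most $(j-1)!!\,n^{j/2}$. Each of the $k$ changes thus costs at most $(nx)^2$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As explained in Section~\ref{sec:algorithm}, assume $\alpha\le1$. Then $\rho=r\sqrt{\alpha d/p}$ and $\psi=t\sqrt{\alpha/\beta_*}$. Also $p\alpha d\ge r/t$, so
\[
p\alpha d\ge p\beta_*d\ge rt^{-1/3}\ge\log^3d .
\]
Let $M^*=M+(\beta_*-\beta)\one$. It has entries in $[\beta_*,2\alpha]$ and is the intensity matrix of $Y^*$.

By Lemma~\ref{lem:MD}, $\|Y_\Omega/p-M\|\le C\rho/r$ on an event $\mathcal E$ of probability at least $1-2/d$. Since $\sigma_{2r+1}(M)\le\rho/r$, on this event
\[
\big\|[Y_\Omega/p]_{2r}-[M]_{2r}\big\|\le2\big\|Y_\Omega/p-[M]_{2r}\big\|\le C\rho/r .
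\]
The matrix on the left has rank at most $4r$, and $\|M-[M]_{2r}\|_*\le\rho$. Hence $\|\widetilde M-M^*\|_*\le C_0\rho/2$ for a suitable $C_0$. On $\mathcal E$, then, $M^*\in\mathcal S$, and $\widehat M$ belongs to the deterministic set
\[
\mathcal K=\{X\ge0:\|X-M^*\|_*\le2C_0\rho\}.
\]

For $x\ge0$ define
\[
g_{ij}(x)=\frac{x-M^*_{ij}}{x+M^*_{ij}},\qquad \ell_{ij}(x)=\frac{(x-M^*_{ij})^2}{x+M^*_{ij}}.
\]
Both vanish at $M^*_{ij}$, and $|g'_{ij}|\le2/M^*_{ij}$ and $|\ell'_{ij}|\le3$. The midpoint $\overline M=(\widehat M+M^*)/2$ is feasible on $\mathcal E$, and $\widehat M_{ij}/\overline M_{ij}=1+g_{ij}(\widehat M_{ij})$. Using $\log(1+g)\le g$, we get
\[
-1\le F_{\Omega,Y^*}(\widehat M)-F_{\Omega,Y^*}(\overline M)
\le\sum_\Omega(Y^*_{ij}-M^*_{ij})g_{ij}(\widehat M_{ij})-\frac12\sum_\Omega\ell_{ij}(\widehat M_{ij}).
\]
Since $(\sqrt x-\sqrt{M^*_{ij}})^2\le\ell_{ij}(x)$, it follows that on $\mathcal E$
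\[
mH^2(M^*,\widehat M)\le2+2\sup_{X\in\mathcal K}\sum_{i,j}\delta_{ij}(Y^*_{ij}-M^*_{ij})g_{ij}(X_{ij})
+\sup_{X\in\mathcal K}\sum_{i,j}(p-\delta_{ij})\ell_{ij}(X_{ij}).
\]
Both suprema are nonnegative. Let $Y'$ be an independent copy of $Y^*$. By symmetrization, the contraction principle \cite[Theorem 4.12]{LT} and the duality of the nuclear and spectral norms, their expectations are at most
\[
C\rho\,\E\Big\|\Big(\delta_{ij}\frac{Y^*_{ij}-Y'_{ij}}{M^*_{ij}}\Big)\Big\|
\qquad\text{and}\qquad C\rho\,\E\|(\delta_{ij}\zeta_{ij})\| ,
\]
respectively. By Lemma~\ref{lem:score}, each is at most
\[
C\rho\sqrt{pd/\beta_*}=Crd\sqrt{\alpha/\beta_*}=Cm\alpha\psi .
\]
The complement of $\mathcal E$ contributes at most $4\alpha/d\le\alpha t\le\alpha\psi$ to $\E H^2(M^*,\widehat M)$. Moreover $H^2(M,M^*)\le\beta_*-\beta\le\alpha\psi$. The triangle inequality gives the Hellinger bound. The KL bound follows from $M_{ij}/\widehat M_{ij}\le t^{-2/3}$ and the elementary inequality
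\[
x\log(x/y)-x+y\le C\big(1+\log_+(x/y)\big)(\sqrt x-\sqrt y)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $d_1\le d_2$. Let $\beta_*=\max\{\beta,\alpha t^{2/3}\}\le\alpha/2$ and $k=\lfloor r\sqrt{\alpha/\beta_*}\rfloor$, so that $1\le k\le d_1$. Choose $k$ disjoint groups of $\lfloor d_1/k\rfloor$ rows, and put $\xi^2=\beta_*kd/(4m)$. For $\omega\in\{0,1\}^{k\times d_2}$, let $M^\omega_{ij}=\beta_*+\xi\omega_{gj}$ if row $i$ is in group $g$, and $M^\omega_{ij}=\beta_*$ on the remaining rows.

The inequality $\beta_*\ge\alpha t^{2/3}$ gives $\xi\le\beta_*$. Also $\|M^\omega-\beta_*\one\|_*\le\xi\sqrt{kd_1d_2}\le\rho$. Thus $M^\omega\in\mathcal M^+$. If $\omega$ and $\omega'$ differ in one coordinate, the KL divergence between the laws of the observations is at most $p(d_1/k)\xi^2/\beta_*\le1/2$. On each affected entry, the square roots of the intensities have squared distance at least $\xi^2/(8\beta_*)$. The groups cover at least half of the rows. Assouad's lemma \cite[Theorem 2.12]{Tsy} therefore bounds the minimax risk below by a constant times $\xi^2/\beta_*=kd/(4m)\ge\alpha\psi/8$.
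\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Assume $\alpha\le1$. By \cite[Lemma 3.1]{CP} and $t\ge1/d$, the class $\mathcal M$ has an $\alpha t$-net in Frobenius norm of log-cardinality at most $Crd\log d$. Add $\alpha t\one$ to its elements and clip their entries to $[0,\alpha]$. The resulting set $\mathcal N$ contains a matrix $X_0$ with $M\le X_0\le M+2\alpha t\one$ entrywise, so $D(M\|X_0)\le2\alpha t$.

Let $\mathcal L_X$ be the likelihood ratio of $X$ to $M$, and let $h_{ij}=(\sqrt{M_{ij}}-\sqrt{X_{ij}})^2\le1$. Then
\[
\E\sqrt{\mathcal L_X}=\prod_{i,j}\big(1-p+pe^{-h_{ij}/2}\big)\le e^{-mH^2(M,X)/4}.
\]
Jensen's inequality gives $\E\max_{X\in\mathcal N}\{\frac12\log\mathcal L_X+\frac m4H^2(M,X)\}\le\log|\mathcal N|$. The maximum likelihood estimator over $\mathcal N$ satisfies $\E\log\mathcal L_{\widehat M}\ge-mD(M\|X_0)$. Combining these two inequalities proves the claim.
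\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
\emph{The test.} Given the features and $B$, sample $\Omega$ with $p=1/2$. Draw independent spikes $S^2,\dots,S^R$, each with its own $J$ and all with the given features. Put $V=4\Lambda+\sum_{l\ge2}S^l$. Unless $3\Lambda\le V\le5\Lambda$ entrywise, answer $\mathbb Q$.

For each of the $w^2$ blocks formed by a row group and a column group, draw an independent uniform element of $\{1,\dots,w^3\}$. Let $T_{ij}$ be the value on the block containing $(i,j)$. Define
\[
m_{ij}=V_{ij}+B_{ij}-\Lambda_{ij},\qquad
m'_{ij}=V_{ij}^2+2V_{ij}(B_{ij}-\Lambda_{ij})+\mu^2T_{ij}.
\]
Independently for each entry, set $Y_{ij}=2$ with probability $m'_{ij}/2$, set $Y_{ij}=1$ with probability $m_{ij}-m'_{ij}$, and set $Y_{ij}=0$ otherwise.

These are valid probabilities for large $N$. If $B_{ij}=0$, then $0\le m'_{ij}\le26\Lambda_{ij}^2$ and $2\Lambda_{ij}\le m_{ij}\le4\Lambda_{ij}$. If $B_{ij}=1$, then $m'_{ij}\ge0$, $m_{ij}-m'_{ij}=1-o(1)$, and the probability of zero is $\Lambda_{ij}(1-V_{ij})+(V_{ij}^2+\mu^2T_{ij})/2\ge0$.

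Run the estimator on $(\Omega,Y_\Omega)$, and clip the dark entries of its output $\widehat M$ to $[3b,5b]$. Write
\[
\langle X,X'\rangle_\circ=\frac1b\sum_{(i,j)\text{ dark},\ (i,j)\notin\Omega}X_{ij}X'_{ij},
\]
with seminorm $\|\cdot\|_\circ$. Answer $\mathbb P$ if $\langle B-\Lambda,\widehat M-V\rangle_\circ\ge nK^{1-5\eps}/4$, and $\mathbb Q$ otherwise.

\emph{The counts are close to a low-rank instance.} Work under $\mathbb P$, and let $S^1=S=\mu uv^\top$. Given the features, the spikes $S^1,\dots,S^R$ are independent and symmetric, with entries bounded by $\mu\le bw^{-7}$. By Lemma~\ref{lem:geo}(b), the variance of $\sum_lS^l_{ij}$ is at most $b^2K^{1-\gamma-2\eps}$ on dark entries and at most $b^2K^{2-\gamma}$ on the others. In both cases it is at most $\Lambda_{ij}^2K^{-2\eps}$. By Bernstein's inequality, the event
\[
\mathcal E=\Big\{\Big|\sum_{l=1}^RS^l_{ij}\Big|\le\Lambda_{ij}/2\ \text{ for all }i,j\Big\}
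\]
has probability at least $1-2n^2\exp(-cK^{2\eps})=1-o(1)$. On $\mathcal E$ the test does not stop early.

Condition on the features, on spikes for which $\mathcal E$ holds, and on $T$. The $Y_{ij}$ are then independent. Set
\[
A=V+S^1,\qquad \Sigma_{ij}=\mu\sqrt{T_{ij}-u_i^2v_j^2},\qquad k=w^{10}.
\]
Averaging over $B$ gives $\E m_{ij}=A_{ij}$ and $\E m'_{ij}=A_{ij}^2+\Sigma_{ij}^2$. These are the first two moments of the intensity in case (i) of Lemma~\ref{lem:tv}. That intensity has independent entries lying in $[0,\alpha]$, because $\mu\sqrt{w^3k}\le b/2$. A Poisson count with random intensity $X\in[0,\alpha]$ equals $1$ with probability $\E X-\E X^2+\mathcal O(\alpha^3)$, equals $2$ with probability $\E X^2/2+\mathcal O(\alpha^3)$, and exceeds $2$ with probability $\mathcal O(\alpha^3)$. So the law of $Y$ is within $\mathcal O(n^2\alpha^3)=o(1)$ of case (i) in total variation.

By (\ref{eq:sizes}) and Lemma~\ref{lem:tv} with $\sigma^2=\mu^2w^3$, passing to case (ii) costs at most $w^{-2}$. Now average over $T$. The matrix $(u_i^2v_j^2)$ is constant on each block, with value $0$ or $1$. Replacing $T_{ij}-u_i^2v_j^2$ by $T_{ij}$ therefore costs at most $w^2/w^3$.

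Consequently, the joint law of the features, the spikes, $\Omega$ and $Y$ is within $o(1)$ of the following ideal experiment. On $\mathcal E$, draw $Y\sim\Poi(M)$, where
\[
M=4\Lambda+\sum_{l=1}^RS^l+\Xi,\qquad \Xi=\mu k^{-1/2}\big(\sqrt{T_{ij}}\big)\circ(E_1+\dots+E_k),
\]
and the $E_l$ are rank-one sign matrices. Off $\mathcal E$, use $M=4\Lambda$. The matrix $\Xi$ is independent of all the spikes. The entries of $M$ lie between those of $3\Lambda$ and $5\Lambda$, and its rank is at most $w+R+wk\le2R$. Thus $M\in\mathcal M$. The ideal experiment is also invariant under permutations of the $R$ spikes.

\emph{The estimator captures the unknown spike.} In the ideal experiment, let
\[
\mathcal A=\E\|S^1\|_\circ^2=\frac{\mu^2n^2q}{2b}\ge\frac{nK^{1-5\eps}}2,
\]
where the inequality is Lemma~\ref{lem:geo}(a). Given $J$, the fraction of blocks that are dark and lie in the support of $S^1$ has mean $q$. Its variance is at most $2/w=o(q^2)$, because blocks sharing no group are independent. Hence $\|S^1\|_\circ^2=(1+o_P(1))\mathcal A$.

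Let $Z=\widehat M-4\Lambda-\sum_lS^l$, which equals $\widehat M-M+\Xi$ on $\mathcal E$. Clipping does not increase $H^2$, and $\|\widehat M-M\|_\circ^2\le20n^2H^2(M,\widehat M)$. Since $\alpha t=8R/n$, the assumption (\ref{eq:toogood}) gives $\E\|\widehat M-M\|_\circ^2=\mathcal O(RnK^{1-6\eps})$. Also $\E\|\Xi\|_\circ^2\le nw^4$. Therefore $\|Z\|_\circ^2=o_P(R\mathcal A)$.

For $l\ne l'$, the random signs give $\E|\langle S^l,S^{l'}\rangle_\circ|\le n\mu^2/b\le w$. Since $Rw\le\mathcal A$, the Cauchy--Schwarz inequality yields
\[
\sum_{l=1}^R|\langle S^l,Z\rangle_\circ|\le\|Z\|_\circ\Big(\sum_{l,l'}|\langle S^l,S^{l'}\rangle_\circ|\Big)^{1/2}=o_P(R\mathcal A).
\]
For any fixed $\eta>0$, the fraction of indices $l$ with $|\langle S^l,Z\rangle_\circ|>\eta\mathcal A$ thus tends to zero in probability. By permutation invariance, $\langle S^1,Z\rangle_\circ=o_P(\mathcal A)$. As $\widehat M-V=Z+S^1$, we obtain
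\begin{equation}\label{eq:corr}
\langle S^1,\widehat M-V\rangle_\circ=(1+o_P(1))\mathcal A .
\end{equation}
By the total variation bound, (\ref{eq:corr}) also holds under $\mathbb P$ in the actual experiment.

\emph{The held-out entries.} Condition on the features, the spikes, $\Omega$ and $\widehat M$. The entries of $B$ outside $\Omega$ remain independent, with their original means. The test statistic has conditional mean zero under $\mathbb Q$, and conditional mean (\ref{eq:corr}) under $\mathbb P$. On dark entries $|\widehat M_{ij}-V_{ij}|\le2b$, so under either hypothesis the conditional variance is at most $8n^2b=o(n^2)$. Chebyshev's inequality shows that both error probabilities tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
Choose $c_1$ so that $c_1\log n\le c_0N$. The features have the same law under both hypotheses. Given the features, the functions
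\[
\chi_F=\prod_{(i,j)\in F}\frac{B_{ij}-\Lambda_{ij}}{\sqrt{\Lambda_{ij}(1-\Lambda_{ij})}},
\]
indexed by sets $F$ of entries, form an orthonormal basis under $\mathbb Q$. By the Cauchy--Schwarz inequality, it suffices to prove
\begin{equation}\label{eq:ld}
\sum_{1\le|F|\le c_0N}\E\big(\E_{\mathbb P}[\chi_F\mid\text{features}]\big)^2=o(1).
\end{equation}

View $F$ as a bipartite graph. Because of the random signs, its term vanishes unless every degree is even. In that case the term is at most
\begin{equation}\label{eq:term}
\E\Big[\prod_{(i,j)\in F}\frac{2\mu^2}{b}\big(\mathbb I_{[(i,j)\text{ dark}]}+K^{-2}\big)
\prod_g(\phi_J\phi_{J'})(x_g)\prod_{g'}(\phi_{-J}\phi_{-J'})(y_{g'})\Big],
\end{equation}
where $g$ and $g'$ range over the distinct row and column groups met by $F$.

A graph with $k$ edges and even degrees is an edge-disjoint union of cycles. It is therefore the image of a vertex-disjoint union $\mathcal C$ of even cycles of length at least four, with $k$ vertices and $k$ edges, under a map sending left vertices to rows and right vertices to columns. There are at most $2^k$ choices of $\mathcal C$. For each of them we sum (\ref{eq:term}) over all $n^k$ maps, taking the first product over the edges of $\mathcal C$. This sum is $n^k$ times an average in which the vertices receive independent uniform groups.

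Order the vertices, and call one \emph{repeated} if its group was already assigned to an earlier vertex. A given set of $j$ vertices is the repeated set with probability at most $(k/w)^j$. Delete the repeated vertices, and bound the factor of each of the at most $2j$ deleted edges by $4\mu^2/b$. The remaining $k-j$ vertices have independent Gaussian features. Use $\phi_J\le af_J$, expand the product over the remaining edges, and apply Lemma~\ref{lem:geo}(c) to each term. This bounds (\ref{eq:term}) by
\[
\Big(\frac{4\mu^2}{b}\Big)^ka^{2(k-j)}K^{\eps k/2-(2-3\eps)(k-2j)} .
\]
Since $na^2\mu^2/b=K^{2-4\eps}$, the graphs with $k$ edges contribute at most
\[
2^k\big(4K^{-\eps/2}\big)^k\sum_{j=0}^k\binom kj\Big(\frac{kK^4}{a^2w}\Big)^j\le\big(16K^{-\eps/2}\big)^k .
\]
The last step uses $kK^4/(a^2w)\le Na^4\le1$. Summing over $k\ge4$ proves (\ref{eq:ld}).
\end{proof}

\end{document}
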